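# Multi-User Privacy Mechanism Design with Random Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent holds $N$ independent pairs $(X_i,Y_i)$ of private and useful data and discloses one message $U$ with $I(X;U)\le\epsilon$. Each user demands a sub-vector of $Y$, and the agent maximizes a weighted sum of the users' utilities. The known bounds on this trade-off see the demands only through the total weight, or popularity, of each coordinate. Their gap grows linearly in $N$. We ask what the trade-off is when every sub-vector may be demanded, as happens when the agent knows the demands only statistically.

First, we treat any fixed number of user classes, where a class demands each coordinate independently with its own probability. We show that the trade-off splits into $N$ single-letter problems up to $O(\log N)$ bits, for all sources and all $\epsilon$. It follows that independent demands are the least favourable ones with given popularities. Next, for binary symmetric pairs, we characterize the utilities that can be offered simultaneously to demands of all sizes by one integral inequality. Finally, we show that bounded independence behaves differently: for every $k$ there are $k$-wise independent demands that can be served with no first-order loss.

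## I. Introduction

Mutual information is widely used to measure both utility and leakage in the design of privacy mechanisms. The privacy funnel [2] treats an agent who sees only the useful data. An agent who also sees the private data is studied in [3] under perfect privacy and in [4] with non-zero leakage. For one user and perfect privacy, the Strong Functional Representation Lemma (SFRL) [5] shows that the best utility is $H(Y|X)$ up to a logarithmic term. That term is now well understood, both asymptotically [6], [7] and in one shot [8], [9].

Several tasks, each concerning a sub-vector of independent data, are considered by Liu and Wang [10]. They prove that treating the coordinates separately is optimal when each $X_i$ is a function of $Y_i$.

The closest work to ours is that of Zamani, Oechtering and Skoglund [1], surveyed in [11]. They allow arbitrary pairs $(X_i,Y_i)$ and bound the weighted sum-utility by $N$ parallel problems. Their mechanisms treat the coordinates separately, and their bounds depend on the demands only through the popularities. The gap between the bounds contains one term for each coordinate, so in general even the leading term of the trade-off is left undetermined.

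In this paper we ask whether the popularities determine the leading term, and what that term is when the demands range over all sub-vectors. The answer to the first question is no. As an example, let $Y_i$ be a fair bit $X_i$ flipped with probability $0.11$, let $\epsilon=0$, and let every popularity be $1/2$. The utilities per coordinate, as $N\to\infty$, are as follows.

| Quantity | Bits |
|---|---|
| Lower bound of [1] | $0$ |
| Any mechanism that treats the coordinates separately | at most $0.110$ |
| Optimum when all sub-vectors have equal weight (Corollary 3) | $0.140$ |
| Optimum for certain $k$-wise independent demands (Theorem 4) | $0.250$ |
| Upper bound of [1] | at least $0.250$ |

Our general result (Theorems 1 and 2) identifies the parallel problems into which the trade-off splits for random demands. Each is an optimization over a nested family of auxiliary variables. Although the value splits, the mechanism that attains it codes across coordinates. Theorem 3 solves the problem explicitly for binary symmetric pairs.

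We use several known tools. The converse combines the Csiszár–Körner sum identity [12] with Lovász's inequality for supermodular functions [13]. For a single class it is the wiretap converse applied to an erasure channel, and the zero-leakage value is a support function of the region studied in [14]. Related converses for parallel wiretap channels appear in [15]. The mechanism applies the SFRL in layers, as is done for source coding in [5].

The integral inequality of Theorem 3 resembles the EXIT area theorem [16] and Samorodnitsky's comparisons of noise with erasures [17]. To our knowledge it is new, as is the two-bit entropy inequality behind it (Lemma 6). Theorem 4 uses syndrome coding [19] and the Reed–Muller capacity theorem of Reeves and Pfister [18].

## II. System Model and Problem Formulation

Let $(X_i,Y_i)$, $i\in[N]=\{1,\dots,N\}$, be independent pairs on finite alphabets, not necessarily identically distributed. Write $X=(X_i)_i$, $Y=(Y_i)_i$ and $Y_S=(Y_i)_{i\in S}$. Disclosed and auxiliary random variables (RVs) are finite. Logarithms are to base 2, $h_b$ is the binary entropy function, and $x^+=\max\{x,0\}$.

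We merge users with the same demand and scale the weights to sum to one. The weights then form a probability distribution $\lambda$ on the subsets of $[N]$, which we call the *demand law*. The problem of [1] is

$$h_\epsilon(\lambda)=\sup_{P_{U|XY}:\ I(X;U)\le\epsilon}\ \sum_{S\subseteq[N]}\lambda(S)\,I(Y_S;U).\tag{1}$$

The *popularity* of coordinate $i$ is $\mu_i=\sum_{S\ni i}\lambda(S)$. When $S$ is random, an expression such as $I(Y_S;U)$ denotes the value of the set function at $S$, and $\mathbb E$ averages that value.

For $p\in[0,1]^N$, let $\pi_p$ be the law of a set that contains each $i$ independently with probability $p_i$. A scalar $p$ stands for $(p,\dots,p)$. We consider $L$ classes of users, with weights $w_c>0$ summing to one and vectors $p_c=(p_{c1},\dots,p_{cN})$:

$$\lambda=\sum_{c=1}^L w_c\,\pi_{p_c}.\tag{2}$$

A *chain* for $(X_i,Y_i)$ is a family $(V_{i,t})_{0\le t\le1}$ of RVs jointly distributed with this pair. It changes at finitely many $t$, and $V_{i,s}$ is a function of $V_{i,t}$ whenever $s\le t$. For a chain, put

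$$J_i(t)=t\,I(Y_i;V_{i,t})-I(X_i;V_{i,t}\mid V_{i,0}).$$

The $i$-th parallel problem and the total value are

$$\Phi_i(\epsilon_i)=\sup_{\text{chains}:\ I(X_i;V_{i,0})\le\epsilon_i}\ \sum_{c}w_cJ_i(p_{ci}),\qquad \Phi_\epsilon=\sup_{\epsilon_i\ge0,\ \sum_i\epsilon_i\le\epsilon}\ \sum_i\Phi_i(\epsilon_i).\tag{3}$$

Only the members of the chain at $t\in\{0,p_{1i},\dots,p_{Li}\}$ enter (3). Throughout,

$$\Delta=\log(H(X)+1)+4,$$

which is $\log N+O(1)$ for bounded alphabets.

**Remark 1.** Every instance of [1] with $K$ users has the form (2), with $L=K$ and $p_c\in\{0,1\}^N$. On the other hand, one class can contain exponentially many users. For example, $\pi_{1/2}$ gives equal weight to all $2^N$ sub-vectors.

## III. Main Results

We first derive upper and lower bounds on $h_\epsilon(\lambda)$ and then study three special cases. We begin by recalling two known results.

**Lemma 1** (Conditional SFRL [5]). *For finite RVs $(X,D,D^-)$ there is a finite RV $U$, independent of $(X,D^-)$, such that $D$ is a function of $(X,D^-,U)$ and*

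$$H(D\mid D^-,U)\le I(X;D\mid D^-)+\log\big(I(X;D\mid D^-)+1\big)+4.$$

This is [5, Th. 1] applied for each value of $D^-$, followed by Jensen's inequality. The right side is at most $I(X;D\mid D^-)+\Delta$.

**Lemma 2** (Lovász [13]). *Let $F$ be supermodular, i.e., $F(S\cup S')+F(S\cap S')\ge F(S)+F(S')$. If a random set $S$ satisfies $\Pr(i\in S)=z_i$ for all $i$, then*

$$\mathbb E F(S)\le\int_0^1F(\{i:z_i>r\})\,dr.$$

The function $I(Y_S;U)=\sum_{i\in S}H(Y_i)-H(Y_S|U)$ is supermodular, because entropy is submodular.

### A. Upper bound on $h_\epsilon(\lambda)$

Given $U$ and a set $S$, define

$$W_i(S)=\big(U,\ X_1,\dots,X_{i-1},\ Y_{S\cap\{i+1,\dots,N\}}\big).$$

The variable $W_i(\emptyset)$ is the one used in [10] and [1]. Adding the demanded later coordinates gives an identity.

**Lemma 3.** *If $S\sim\pi_p$, then*

$$\mathbb E\,I(Y_S;U)-I(X;U)=\sum_{i=1}^N\mathbb E\big[p_iI(Y_i;W_i(S))-I(X_i;W_i(S))\big].\tag{4}$$

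*In particular, $I(X;U)=\sum_iI(X_i;W_i(\emptyset))$.*

*Proof.* Fix $S$ and let $a_i=I(X_1,\dots,X_i,Y_{S\cap\{i+1,\dots,N\}};U)$. Then $a_0=I(Y_S;U)$ and $a_N=I(X;U)$. The chain rule and the independence of the pairs give

$$a_{i-1}-a_i=\mathbf 1\{i\in S\}\,I(Y_i;W_i(S))-I(X_i;W_i(S)).$$

Sum over $i$ and take expectations. The event $\{i\in S\}$ is independent of $S\cap\{i+1,\dots,N\}$, so its indicator can be replaced by $p_i$. The last claim is the case $p=0$. ∎

The variables $W_i(S)$ of different classes are not nested unless the vectors $p_c$ are ordered. The next proof therefore first sorts the probabilities within each coordinate.

**Theorem 1.** *For every $\lambda$ of the form (2) and every $\epsilon\ge0$, we have $h_\epsilon(\lambda)\le\Phi_\epsilon$.*

*Proof.* Let $U$ be feasible in (1). Let $T_1,\dots,T_N$ be uniform on $(0,1]$, independent of each other and of $(X,Y,U)$. Put $S_c=\{i:T_i\le p_{ci}\}$, so that $S_c\sim\pi_{p_c}$. For $0\le r<1$ define

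$$\gamma_i(t)=\sum_cw_c\mathbf 1\{t\le p_{ci}\},\qquad q_i(r)=\max\{t\in[0,1]:\gamma_i(t)>r\}.$$

We have $t\le q_i(r)$ if and only if $\gamma_i(t)>r$. Hence $q_i$ is non-increasing, and it takes the value $t$ on a set of measure $\sum_{c:\,p_{ci}=t}w_c$. The sets

$$S(r)=\{i:\gamma_i(T_i)>r\}=\{i:T_i\le q_i(r)\}$$

decrease in $r$, and $S(r)\sim\pi_{q(r)}$.

For fixed $T$, apply Lemma 2 to the set that equals $S_c$ with probability $w_c$. Its marginals are $\gamma_i(T_i)$. Averaging over $T$ gives

$$\sum_S\lambda(S)I(Y_S;U)\le\int_0^1\mathbb E\,I(Y_{S(r)};U)\,dr.\tag{5}$$

The finite RV $\Theta=(S_1,\dots,S_L)$ determines every $S(r)$ and is independent of $(X,Y,U)$. Put $V_i^r=(\Theta,W_i(S(r)))$ and $V_{i,0}=(\Theta,W_i(\emptyset))$. By Lemma 3, the numbers $\epsilon_i=I(X_i;V_{i,0})$ sum to $I(X;U)\le\epsilon$, and the right side of (5) equals

$$\sum_i\int_0^1\Big[q_i(r)\,I(Y_i;V_i^r)-I(X_i;V_i^r\mid V_{i,0})\Big]dr.\tag{6}$$

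Fix $i$. The integrand takes finitely many values. For each positive value $t$ of $q_i$, choose $r_t$ maximizing the integrand on $\{r:q_i(r)=t\}$, and set $V_{i,t}=V_i^{r_t}$.

If $t<t'$, then $r_t>r_{t'}$, so $V_{i,t}$ is a function of $V_{i,t'}$. Together with $V_{i,0}$, these variables therefore define a chain. Where $q_i=0$, the integrand is at most $0=J_i(0)$. Thus the $i$-th integral in (6) is at most $\sum_cw_cJ_i(p_{ci})\le\Phi_i(\epsilon_i)$. ∎

### B. Lower bound on $h_\epsilon(\lambda)$

The mechanism discloses the variables $V_{i,0}$ directly, which accounts for all the leakage. Each further layer of the chains is disclosed through a functional representation that is independent of $X$.

Put $M=L$ if $p_1\le\dots\le p_L$ coordinatewise, and $M=2^{L-1}$ otherwise.

**Theorem 2.** *Fix the vectors $p_1,\dots,p_L$ and a chain for each pair. There is a mechanism with $I(X;U)=\sum_iI(X_i;V_{i,0})$ such that, for every class $c$ and every $S\subseteq[N]$,*

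$$I(Y_S;U)\ge\sum_{i\in S}I(Y_i;V_{i,p_{ci}})-\sum_{i=1}^NI(X_i;V_{i,p_{ci}}\mid V_{i,0})-M\Delta.\tag{7}$$

*Proof.* Take the pairs, together with their chains, to be independent over $i$. Put $Z_0=(V_{i,0})_i$ and $Z_c=(V_{i,p_{ci}})_i$.

Call $(i,t)$ a *layer* if $t\in\{p_{1i},\dots,p_{Li}\}$ and $t>0$. Let $t^-$ be the next smaller element of $\{0,p_{1i},\dots,p_{Li}\}$. The *audience* of the layer is $\{c:p_{ci}\ge t\}$. For fixed $i$, the audience strictly decreases as $t$ increases.

For each audience $A$ that occurs, let $D_A$ collect the variables $V_{i,t}$ of the layers with audience $A$. Let $D_A^-$ collect their predecessors $V_{i,t^-}$. Order the audiences by decreasing size. Two facts follow.

1. $D_A^-$ is a function of $Z_0$ and the variables $D_{A'}$ with $A'\supsetneq A$.
2. Given $X$, $Z_0$ and all earlier $D_{A'}$, the law of $D_A$ depends only on $(X,D_A^-)$. Indeed, the coordinates are independent, and the earlier variables of a coordinate occurring in $D_A$ are functions of its $V_{i,t^-}$.

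Apply Lemma 1 to each triple $(X,D_A,D_A^-)$ to obtain a representation $D_A=g_A(X,D_A^-,U_A)$. Now draw $(X,Z_0)$, and draw the $U_A$ independently of it and of each other. Compute the $D_A$ in order from these representations. Finally draw $Y$ from its conditional law given $X$, $Z_0$ and all $D_A$.

By fact 2, the variables $X$, $Y$, $Z_0$ and $(D_A)_A$ have their original joint law. Let $U=(Z_0,(U_A)_A)$, and use the resulting $P_{U|XY}$ as the mechanism. Its leakage is $I(X;Z_0)=\sum_iI(X_i;V_{i,0})$.

A class $c$ belongs to at most $M$ audiences. By fact 1 and the chain rule,

$$H(Z_c|U)\le\sum_{A\ni c}H(D_A\mid D_A^-,U_A)\le\sum_{A\ni c}I(X;D_A\mid D_A^-)+M\Delta.$$

By independence over $i$, the last sum equals the sum of $I(X_i;V_{i,t}\mid V_{i,t^-})$ over the layers with $t\le p_{ci}$. This telescopes to $\sum_iI(X_i;V_{i,p_{ci}}\mid V_{i,0})$. Inequality (7) now follows from $I(Y_S;U)\ge I(Y_S;Z_c)-H(Z_c|U)$. ∎

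Averaging (7) over $S\sim\pi_{p_c}$ and then over $c$, and using Theorem 1, gives the decomposition.

**Corollary 1.** *For every $\lambda$ of the form (2) and every $\epsilon\ge0$,*

$$\Phi_\epsilon-M\Delta\le h_\epsilon(\lambda)\le\Phi_\epsilon.$$

*For fixed $L$ and bounded alphabets, the gap is $O(\log N)$.*

### C. Special case $L=1$ (bounds in terms of the popularities)

Define

$$\underline h_\epsilon(\mu)=\sup_{\{P_{V_i|X_iY_i}\}}\Big[\sum_i\mu_iI(Y_i;V_i)-\Big(\sum_iI(X_i;V_i)-\epsilon\Big)^+\Big],$$

$$\overline h_\epsilon(\mu)=\sum_i\mu_iH(Y_i|X_i)+\max\Big\{\sum_i\mu_i\epsilon_i:\ 0\le\epsilon_i\le I(X_i;Y_i),\ \sum_i\epsilon_i\le\epsilon\Big\}.$$

**Corollary 2.** *Every demand law $\lambda$ with popularities $\mu$, with any number of users, satisfies*

$$\underline h_\epsilon(\mu)-\Delta\le h_\epsilon(\lambda)\le\overline h_\epsilon(\mu).$$

*Moreover, $h_\epsilon(\lambda)\le\underline h_\epsilon(\mu)$ if $\lambda=\pi_\mu$, or if $\lambda$ is uniform on the sets of one size. Hence no lower bound that sees the demands only through $\mu$ can improve on ours by more than $\Delta$.*

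*Proof.* For $L=1$ and $p_1=\mu$, we claim that $\Phi_\epsilon=\underline h_\epsilon(\mu)$. Taking $V_i=V_{i,\mu_i}$ shows that $\Phi_\epsilon\le\underline h_\epsilon(\mu)$.

For the reverse inequality, take any $V_i$, which we may assume constant when $\mu_i=0$. As in [4], append to $V_i$ an independent coin. Let it show heads with probability $\min\{1,\epsilon/\sum_jI(X_j;V_j)\}$, or with probability one if the sum vanishes. Let $V_{i,0}$ reveal the coin and, on heads, $V_i$. This proves the claim.

Averaging (7) under $\lambda$ uses only the popularities, and gives the lower bound. Theorem 1 gives $h_\epsilon(\pi_\mu)\le\underline h_\epsilon(\mu)$.

Next, let $F(m)$ be the average of $I(Y_S;U)$ over $|S|=m$. Supermodularity along a random ordering of $[N]$ shows that $F$ is convex. Jensen's inequality then gives

$$F(m)\le\mathbb E_{S\sim\pi_{m/N}}I(Y_S;U),\tag{8}$$

which settles the case of sets of one size.

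Finally, write an arbitrary $\lambda$ in the form (2) with $0/1$ vectors. The objective of the $i$-th problem in (3) is then $\mu_iJ_i(1)$. We have $J_i(1)\le H(Y_i)$. We also have $J_i(1)\le H(Y_i|X_i)+\epsilon_i$, because $I(Y_i;V)-I(X_i;V)\le H(Y_i|X_i)$ for every $V$. Theorem 1 gives the upper bound. ∎

**Remark 2.** A mechanism that treats the coordinates separately must satisfy $\sum_iI(X_i;V_i)\le\epsilon$. In $\underline h_\epsilon$ this constraint may be violated, at the price of one bit of utility for each bit of excess leakage.

**Remark 3.** Let the pairs be identically distributed, let $\epsilon=0$, and let $\mu_i=p\in(0,1)$. Expanding $I(Y_1;V)$ gives

$$\frac{\overline h_0-\underline h_0}{N}=\min_V\Big[(1-p)I(X_1;V)+pI(X_1;V|Y_1)+pH(Y_1|X_1,V)\Big].$$

The minimum is attained by [14, Prop. 2]. Thus independent demands cause a linear loss unless some $V$ independent of $X_1$ has $I(Y_1;V)=H(Y_1|X_1)$.

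**Remark 4.** The lower bounds of [1] give the whole budget to one coordinate, and so require that this coordinate can absorb it. For example, take two fair bits with $X_i=Y_i$, one user demanding $Y_1$, and $\epsilon=3/2$. The term $\epsilon\max_i\mu_i$ then exceeds $H(Y_1)$. The bounds above hold for all $\epsilon$.

### D. Special case of binary symmetric pairs

Let $X_i$ be a fair bit and let $Y_i$ be $X_i$ flipped with probability $\alpha\in(0,1/2]$. The *profile* of a mechanism is

$$u_U(t)=\frac1N\,\mathbb E_{S\sim\pi_t}I(Y_S;U),\qquad0\le t\le1.$$

Call a function $u$ on $[0,1]$ *admissible* if it is convex, $u(0)=0$, and its slopes lie in $[0,1]$. Every profile is admissible. Indeed, the multilinear function $p\mapsto\mathbb E_{\pi_p}I(Y_S;U)$ has first partial derivatives in $[0,1]$, and its mixed second derivatives are non-negative by supermodularity.

An admissible function can be written as $u(t)=\mathbb E(t-R)^+$ with $R\in[0,1]$. The distribution function of $R$ on $[0,1)$ is the right derivative of $u$.

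Let $\delta(t)\in[0,1/2]$ solve $1-h_b(\delta(t))=t$. On $(0,1)$ we have

$$\delta'(t)=-B(t),\qquad B(t)=\Big(\log\frac{1-\delta(t)}{\delta(t)}\Big)^{-1}.$$

The function $B$ decreases to $B(1)=0$, and $\delta''=-B'>0$. Integration by parts, with a monotone limit at $r=0$, gives

$$\int_0^1(t-r)^+\delta''(t)\,dt=\delta(r),\qquad0\le r\le1.\tag{9}$$

**Lemma 4.** *For every chain for $(X_1,Y_1)$ and every $t_0\in(0,1)$,*

$$\int_{t_0}^1\big[t\,I(Y_1;V_{1,t})-I(X_1;V_{1,t})\big]\,\delta''(t)\,dt\le\alpha.$$

*Proof.* See Appendix A. ∎

**Theorem 3.** *Let $e\ge0$.*

*(i) For every $N$ and every mechanism with $I(X;U)\le Ne$, the profile $u=u_U$ satisfies*

$$\int_0^1\big(u(t)-e\big)^+\,\delta''(t)\,dt\le\alpha.\tag{10}$$

*(ii) If $u$ is admissible and satisfies (10), there are mechanisms with $I(X;U)\le Ne$ such that, simultaneously for all $S\subseteq[N]$,*

$$I(Y_S;U)\ge N\,u(|S|/N)-O\big(\sqrt{N\log N}\big).$$

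*Proof.* (i) Let $S_t=\{j:T_j\le t\}$, with $T$ as in Theorem 1. For fixed $T$, the family $(W_i(S_t))_t$ is a chain. Multiply (4), with $p=t$, by $\delta''(t)$ and integrate over $[t_0,1]$. Applying Lemma 4 for each $i$ and $T$ gives

$$\int_{t_0}^1(u_U(t)-e)\,\delta''(t)\,dt\le\alpha.$$

If $u_U\le e$ everywhere, there is nothing to prove. Otherwise let $t_0$ decrease to $\inf\{t:u_U(t)>e\}$. Since $u_U$ is non-decreasing, this proves (10).

(ii) The function $(u-e)^+$ is admissible, so it equals $\mathbb E(t-R_0)^+$ for some $R_0\in[0,1]$. By (9) and (10), $\mathbb E\delta(R_0)\le\alpha$.

Fix an integer $L$ and round $R_0$ up to a multiple of $1/L$. Then multiply it by a constant in $[0,1]$, chosen so that the result $R$ satisfies $\mathbb E\delta(R)=\alpha$. Such a constant exists because $\delta$ is continuous and decreasing, with $\delta(0)=1/2$. The RV $R$ is finite, and

$$\mathbb E(t-R)^+\ge u(t)-e-1/L.\tag{11}$$

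Realize a pair by drawing $R$ and an independent fair bit $Y_1$, and flipping $Y_1$ with probability $\delta(R)$ to get $X_1$. The pair has the required law. Given $R=r$, both bits are fair and their mutual information is $r$.

We now choose an event $\mathcal E$ on which $Y_1$ is leaked. If $\mathbb ER\le e$, let $\mathcal E$ be the sure event. Otherwise choose $\rho\in[0,1]$ and $\mathcal E$ such that

$$\{R<\rho\}\subseteq\mathcal E\subseteq\{R\le\rho\},\qquad\mathbb E[R\mathbf 1_{\mathcal E}]=e,$$

using an independent coin on $\{R=\rho\}$. Let $V_{1,t}$ reveal $R$ and $\mathbf 1_{\mathcal E}$, and also reveal $Y_1$ on $\mathcal E\cup\{R\le t\}$. Then $I(X_1;V_{1,0})\le e$, and

$$J_1(t)=t\Pr(\mathcal E)+\mathbb E\big[(t-R)^+\mathbf 1_{\mathcal E^c}\big].\tag{12}$$

We claim that $J_1(t)\ge u(t)-1/L$ for all $t$.

- If $\mathbb ER\le e$, then $J_1(t)=t\ge u(t)$.
- If $\mathbb ER>e$ and $t\ge\rho$, then $J_1(t)=e+\mathbb E(t-R)^+$, and (11) applies.
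- If $\mathbb ER>e$ and $t<\rho$, then $J_1(t)=(t/\rho)J_1(\rho)$, while $u(t)\le(t/\rho)u(\rho)$ by convexity.

Use this chain in every coordinate, and apply Theorem 2 with $p_c=c/L$. For $|S|\ge N/L$, choose the largest $c$ with $c/L\le|S|/N$. Then (7) gives

$$I(Y_S;U)\ge NJ_1(c/L)-L\Delta\ge Nu(|S|/N)-2N/L-L\Delta.$$

For smaller $S$ the last expression is negative, so the bound holds as well. Take $L=\lceil\sqrt{N/\Delta}\rceil$. ∎

By (8), Theorem 3 solves (1) to first order whenever $\lambda(S)$ depends only on $|S|$. Up to $o(1)$, the value $h_{Ne}(\lambda)/N$ is the supremum of $\mathbb E_\lambda u(|S|/N)$ over the admissible $u$ satisfying (10). For one class and perfect privacy we obtain a closed form.

**Corollary 3.** *Let $p^*=1+\log(1-\alpha)$. Then $N\psi(p)-\Delta\le h_0(\pi_p)\le N\psi(p)$, where*

$$\psi(p)=\begin{cases}\alpha\log\dfrac1{2^{1-p}-1},&0\le p\le p^*,\\[2mm] h_b(\alpha)+p-1,&p^*\le p\le1.\end{cases}$$

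*Proof.* Write $u_U(t)=\mathbb E(t-R)^+$ and $a=\delta(R)$. Then $u_U(p)=\mathbb E(p-1+h_b(a))^+$, and (9) and (10) give $\mathbb Ea\le\alpha$.

For $p\le p^*$, put $\beta=-\log(2^{1-p}-1)\ge0$. We have

$$\max_a[h_b(a)-\beta a]=\log(1+2^{-\beta})=1-p.$$

Hence $(p-1+h_b(a))^+\le\beta a$, and $u_U(p)\le\alpha\beta$. The pointwise bound is an equality at $a=0$ and at $a=1-2^{p-1}\ge\alpha$. A mixture of these two values with mean $\alpha$ therefore gives $\alpha\beta$.

For $p\ge p^*$, the tangent to $p-1+h_b(a)$ at $a=\alpha$ is non-decreasing and has the value $p-p^*\ge0$ at $a=0$. It therefore dominates $(p-1+h_b(a))^+$. This gives $u_U(p)\le p-1+h_b(\alpha)$, with equality for the constant $a=\alpha$.

In both cases the optimal $R$ is finite. For the lower bound, use it in (12) with $\mathcal E=\emptyset$, and apply Theorem 2 with $L=1$. ∎

The threshold $p^*$ also appears in the $\ell_\infty$ inequality of [17].

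**Remark 5.** For $\alpha<1/2$, no mechanism is first-order optimal for all demand sizes. Suppose that $e=0$ and $u_U(1)\to h_b(\alpha)$, which is optimal for a user who demands everything. Then $\mathbb ER\to1-h_b(\alpha)$ while $\mathbb E\delta(R)\le\alpha$. Strict convexity of $\delta$ forces $R$ to concentrate, so $u_U(t)\to(t-1+h_b(\alpha))^+$. Random demands of density below $1-h_b(\alpha)$ then receive only $o(N)$ bits.

**Remark 6.** A mechanism that treats the coordinates separately has a linear profile $st$. For $e=0$, (9) and (10) give $s\le2\alpha$. This is the second row of the table in Section I.

### E. Special case of polynomial demands

We now show that the independence in (2) cannot be weakened to bounded independence. Let the pairs be i.i.d. with any fixed law. Let $N=2^m$, and index the coordinates by $\mathbb F_2^m$.

The Reed–Muller code $\mathrm{RM}(r,m)$ consists of the evaluations of the polynomials of degree at most $r$, with $\mathrm{RM}(-1,m)=\{0\}$. Its rate is $2^{-m}\sum_{j\le r}\binom mj$, which changes by $O(m^{-1/2})$ when $r$ increases by one.

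Let $\lambda_{m,d}$ be the law of $S=\{i:f(i)=1\}$ for a uniform $f\in\mathrm{RM}(d,m)$, where $1\le d<m$. The dual code has minimum distance $2^{d+1}$. Hence $\lambda_{m,d}$ agrees with $\pi_{1/2}$ on every set of $2^{d+1}-1$ coordinates.

**Lemma 5.** *Let $(A_i,Z_i)$ be i.i.d., with $A_i$ binary and $Z_i$ finite. Let $\mathcal C_m$ be Reed–Muller codes of length $N=2^m$ whose rates converge to a limit below $1-H(A_1|Z_1)$. Then $H(A\mid Z,A+\mathcal C_m)=o(N)$, where $A+\mathcal C_m$ denotes the coset of $A$.*

*Proof.* Reeves and Pfister [18] prove the following. On a binary memoryless symmetric channel, Reed–Muller codes of growing length whose rates converge to a limit below capacity have vanishing bit-error probability under bitwise MAP decoding.

The channel $x\mapsto(x+A_1,Z_1)$ is of this kind and has capacity $1-H(A_1|Z_1)$. For an independent uniform codeword $C$, Fano's inequality applied to each bit gives $H(C\mid C+A,Z)=o(N)$. This entropy equals $H(A\mid Z,A+\mathcal C_m)$, because, given $(A,Z)$, the word $C+A$ is uniform on the coset. ∎

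**Theorem 4.** *If $d=o(\sqrt m)$, then*

$$h_0(\lambda_{m,d})=\tfrac12NH(Y_1|X_1)-o(N).$$

*Thus these demands attain $\overline h_0(1/2)$ to first order, whereas $\pi_{1/2}$ attains $\underline h_0(1/2)$.*

*Proof.* The upper bound is in Corollary 2. For the lower bound, write each $Y_i$ as $b$ bits, which gives vectors $A^1,\dots,A^b\in\mathbb F_2^N$. Put

$$H_j=H(A_1^j\mid X_1,A_1^1,\dots,A_1^{j-1}),$$

so that $\sum_jH_j=H(Y_1|X_1)$. Fix $\eta>0$. Choose $r_j$ so that the rate of $\mathrm{RM}(r_j,m)$ tends to $1-H_j-\eta$, and take $r_j=-1$ if this number is not positive. Define

$$V=\big(A^j+\mathrm{RM}(r_j,m)\big)_{j\le b},\qquad V'=\big(A^j+\mathrm{RM}(r_j+d,m)\big)_{j\le b}.$$

Counting cosets gives $H(V)\le H(Y|X)+b\eta N+o(N)$. Lemma 5 and the chain rule give $H(Y|X,V)=o(N)$, so $H(V|X)=H(Y|X)-o(N)$. Also $H(V|V')=O(bdN/\sqrt m)=o(N)$. Therefore

$$I(X;V)\le b\eta N+o(N),\qquad H(V')\ge H(Y|X)-o(N).\tag{13}$$

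Fix $S=\{f=1\}$, and let $V_S$ be the restriction of the cosets in $V$ to $S$. It is a function of $V$ and also a function of $Y_S$. Hence $I(Y_S;V)\ge H(V_S)$.

The pair $(V_S,V_{S^c})$ determines $V'$. Indeed, suppose two words differ by $g$ on $S$ and by $g'$ on $S^c$, where $g,g'\in\mathrm{RM}(r_j,m)$. Their difference is then $fg+(1+f)g'$, which lies in $\mathrm{RM}(r_j+d,m)$. Consequently

$$I(Y_S;V)+I(Y_{S^c};V)\ge H(V').\tag{14}$$

By Lemma 1 there is a $U$ independent of $X$ with $H(V|U)\le I(X;V)+\Delta$. It satisfies $I(Y_S;U)\ge I(Y_S;V)-H(V|U)$. The sets $S$ and $S^c$ have the same law, so (13) and (14) give

$$\mathbb E\,I(Y_S;U)\ge\tfrac12H(Y|X)-b\eta N-o(N).$$

Since $\eta$ is arbitrary, the theorem follows. ∎

## IV. Conclusion

For a fixed number of classes of independent demands, the multi-user privacy-utility trade-off equals the value of $N$ parallel single-letter problems up to $O(\log N)$ bits. This yields, within $\Delta$, the best lower bound that can be stated in terms of the popularities. For binary symmetric pairs, the attainable utilities for all demand sizes are described by the single inequality (10).

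The leading term is in general not determined by the popularities, or by the marginals of the demand law of any fixed order. We have not determined it for an arbitrary demand law, and we do not claim that the logarithmic gap is optimal. It also remains open how few users suffice to bring the trade-off down to $\underline h_\epsilon$.

## Appendix A

The proof of Lemma 4 uses the following inequality, which is proved in Appendix B. In both appendices, $X$ and $Y$ denote single bits.

**Lemma 6.** *Let $0<\delta<1/2$, and let $Q$ be a positive law on $\{0,1\}^2$ with*

$$\frac{Q_{00}Q_{11}}{Q_{01}Q_{10}}=\Big(\frac{1-\delta}{\delta}\Big)^2.$$

*Then $I_Q(X;Y)\le(1-h_b(\delta))\,H_Q(Y)$.*

*Proof of Lemma 4.* We construct a convex potential whose growth in $t$ dominates the integrand. For $0<t\le1$ and a law $Q$ on $\{0,1\}^2$, put

$$f_t(Q)=Q(X\ne Y)-\delta(t)+B(t)\big[1-t-H_Q(X|Y)\big].$$

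Let $F_t(a,b)$ be the minimum of $f_t(Q)$ subject to $Q(X=1)=a$ and $Q(Y=1)=b$.

For $t<1$, let $K_t$ be the binary symmetric channel with crossover probability $\delta(t)$. Expanding the divergence shows that

$$f_t(Q)=B(t)\,D(Q_{X|Y}\|K_t\mid Q_Y).$$

Also $f_1(Q)=Q(X\ne Y)$. Hence $F_t\ge0$. Conditional entropy is concave in $Q$, so $f_t$ is convex in $Q$ and $F_t$ is convex in $(a,b)$. Since $\delta'=-B$ and $B'=-\delta''$,

$$\partial_tf_t(Q)=\delta''(t)\big[t-1+H_Q(X|Y)\big].\tag{15}$$

Fix $t<1$, and let $Q^*$ attain $F_t(a,b)$. We claim that

$$H_{Q^*}(X|Y)\ge h_b(a)-t\,h_b(b).\tag{16}$$

If $a$ or $b$ lies in $\{0,1\}$, the bits are independent and (16) is clear. Otherwise the feasible laws form a segment, on which $Q^*$ minimizes $Q(X\ne Y)-B(t)H_Q(X,Y)$. The entropy has infinite slope at the endpoints, so $Q^*$ is interior. Stationarity gives

$$B(t)\log\frac{Q^*_{00}Q^*_{11}}{Q^*_{01}Q^*_{10}}=2.$$

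Lemma 6 applies with $\delta=\delta(t)$ and gives $I_{Q^*}(X;Y)\le t\,h_b(b)$, which is (16).

The function $t\mapsto F_t(a,b)$ is locally Lipschitz on $(0,1)$ and continuous at $1$. Wherever it is differentiable, its derivative equals $\partial_tf_t(Q^*)$, because $f_s(Q^*)-F_s(a,b)$ is non-negative and vanishes at $s=t$. By (15) and (16), for almost every $t$,

$$\partial_tF_t(a,b)\ge\delta''(t)\big[t(1-h_b(b))-(1-h_b(a))\big].\tag{17}$$

Now let $(V_t)$ be a chain for a binary symmetric pair $(X,Y)$. Put $a_t=\Pr(X=1|V_t)$, $b_t=\Pr(Y=1|V_t)$ and $G(t)=\mathbb E\,F_t(a_t,b_t)$.

Both bits are fair. So on an interval where the chain is constant, (17) shows that the increment of $G$ is at least the integral of $\delta''(t)[tI(Y;V_t)-I(X;V_t)]$. Where the chain changes, the old posteriors are conditional expectations of the new ones. By convexity of $F_t$, the function $G$ does not jump downwards there.

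The integral in Lemma 4 is thus at most $G(1)-G(t_0)\le G(1)$. The posterior law of $(X,Y)$ given $V_1$ is feasible for $F_1(a_1,b_1)$, so $G(1)\le\Pr(X\ne Y)=\alpha$. ∎

## Appendix B

We prove Lemma 6 in the equivalent form $H(Y|X)/H(Y)\ge h_b(\delta)$. Define

$$\omega(z)=\frac1{2\cosh(z/2)},\qquad g_+(z)=e^{z/2}\ln(1+e^{-z}),\qquad g_-(z)=g_+(-z),\qquad g=g_++g_-.$$

A bit with natural log-odds $z$ has probabilities $\omega(z)e^{\pm z/2}$, and its entropy is $\omega(z)g(z)$ nats.

*Step 1: The even function $\kappa=-(\ln g)''$ is non-negative, and non-increasing on $[0,\infty)$.*

Differentiation gives $g'=(g_+-g_-)/2$ and $g''=g/4-\omega$. Since $g$ vanishes at $\pm\infty$, it is the convolution of $\omega$ with $e^{-|z|/2}$. Both factors are log-concave, so $g$ is log-concave [20]. Thus $\kappa\ge0$.

For $z\ge0$ put

$$r=-g'/g,\qquad v=\omega/g,\qquad\theta=-\omega'/\omega=\tfrac12\tanh(z/2),\qquad d=\theta-r.$$

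Then $r\ge0$, $v>0$ and $\theta''\le0$.

We also have $d\ge0$. Indeed, $r=(g_--g_+)/(2g)$, so $d\ge0$ is equivalent to $g_-\le e^zg_+$. With $s=e^z\ge1$, this follows from

$$\ln(1+s)\le s\ln2\le s^2\ln(1+1/s).$$

Using $r'=\kappa$, $v'=-vd$ and $d''=\theta''-\kappa'$, we compute

$$\begin{aligned}
\kappa&=r^2-\tfrac14+v,\\
\kappa'&=2r\kappa-vd,\\
\kappa''&=2\kappa^2+2r\kappa'+vd^2-vd',\\
\kappa'''&=(6\kappa+v)\kappa'+2r\kappa''-vd^3+3vdd'-v\theta''.
\end{aligned}$$

As $z\to\infty$, we have $r\to1/2$, $d\to0$ and $v\to0$. Hence $\kappa\to0$ and $\kappa'\to0$. Also $\kappa'(0)=0$.

If $\kappa'$ were positive somewhere on $(0,\infty)$, it would therefore have a positive maximum, at which $\kappa''=0$ and $\kappa'''\le0$. But using $\kappa''=0$ to eliminate $vd'$ gives, at that point,

$$\kappa'''=(6\kappa+6rd+v)\kappa'+6d\kappa^2+2vd^3-v\theta''>0.$$

This contradiction proves Step 1.

*Step 2: Reduction to a Jensen gap of $\ln g$.*

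Let $\ell=\ln\frac{1-\delta}{\delta}$. Let $z$ be the log-odds of $Y$, and let $z_j$ be its log-odds given $X=j$. Then $z_0<z<z_1$ and $z_1-z_0=2\ell$. Put $x=(z-z_0)/2$ and $y=(z_1-z)/2$, so that $x+y=\ell$.

Let $C_j=Q(X=j)\,\omega(z_j)/\omega(z)$. The law of total probability gives

$$C_0e^{-x}+C_1e^{y}=C_0e^{x}+C_1e^{-y}=1.$$

Hence $C_0=\sinh y/\sinh\ell$ and $C_1=\sinh x/\sinh\ell$, and

$$\frac{H(Y|X)}{H(Y)}=\frac{g(z_0)\sinh y+g(z_1)\sinh x}{g(z)\sinh\ell}.$$

The function $\chi(s)=s\ln(\sinh s/s)$ is convex on $(0,\infty)$, being a product of two non-negative increasing convex functions. Apply the AM–GM inequality with weights $y/\ell$ and $x/\ell$, and then use $\chi(x)+\chi(y)\ge2\chi(\ell/2)$:

$$\begin{aligned}
g(z_0)\sinh y+g(z_1)\sinh x&\ge\ell\,e^{(\chi(x)+\chi(y))/\ell}\,g(z_0)^{y/\ell}g(z_1)^{x/\ell}\\
&\ge2\sinh(\ell/2)\,g(z_0)^{y/\ell}g(z_1)^{x/\ell}.
\end{aligned}$$

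Therefore

$$\frac{H(Y|X)}{H(Y)}\ge\frac{e^{-\Gamma}}{\cosh(\ell/2)},\qquad\Gamma=\ln g(z)-\frac y\ell\ln g(z_0)-\frac x\ell\ln g(z_1).\tag{18}$$

*Step 3: The gap is largest in the symmetric case.*

Since $z=(yz_0+xz_1)/\ell$, we have $\Gamma=\int\tau(s)\kappa(s)\,ds$. Here $\tau$ is the tent function supported on $[z_0,z_1]$, with its peak at $z$ and height $2xy/\ell\le\ell/2$.

Let $\tau^*(s)=(\ell-|s|)^+/2$. Each superlevel set of $\tau$ is an interval no longer than the corresponding superlevel set of $\tau^*$, which is centred at $0$. By Step 1, the integral of $\kappa$ over the first interval is at most its integral over the second. Integrating over the level gives

$$\Gamma\le\int\tau^*(s)\kappa(s)\,ds=\ln g(0)-\ln g(\ell).$$

Substituting in (18) and using $g(0)=2\ln2$, we obtain

$$\frac{H(Y|X)}{H(Y)}\ge\frac{\omega(\ell)g(\ell)}{\ln2}=h_b(\delta).$$

This proves Lemma 6. ∎

## References

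[1] A. Zamani, T. J. Oechtering, and M. Skoglund, "Multi-user privacy mechanism design with non-zero leakage," arXiv:2211.15525, 2022.

[2] A. Makhdoumi, S. Salamatian, N. Fawaz, and M. Médard, "From the information bottleneck to the privacy funnel," in *Proc. IEEE Information Theory Workshop*, 2014.

[3] Y. Y. Shkel, R. S. Blum, and H. V. Poor, "Secrecy by design with applications to privacy and compression," *IEEE Trans. Inf. Theory*, vol. 67, no. 2, 2021.

[4] A. Zamani, T. J. Oechtering, and M. Skoglund, "Bounds for privacy-utility trade-off with non-zero leakage," arXiv:2201.08738, 2022.

[5] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018.

[6] S. M. Sriramu and A. B. Wagner, "Optimal redundancy in exact channel synthesis," arXiv:2401.16707, 2024.

[7] G. Flamich, S. M. Sriramu, and A. B. Wagner, "The redundancy of non-singular channel simulation," arXiv:2501.14053, 2025.

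[8] S. Hill, F. Alajaji, T. Linder, and G. Flamich, "Rejection sampling is optimal for relative entropy coding," arXiv:2604.23076, 2026.

[9] C. T. Li, "The optimal constant for one-shot channel simulation and strong functional representation lemma," arXiv:2611.13397, 2026.

[10] T.-Y. Liu and I-H. Wang, "Robust privatization with non-specific tasks and the optimal privacy-utility tradeoff," arXiv:2010.10081, 2020.

[11] A. Zamani and M. Skoglund, "Extended functional representation lemma: A tool for privacy, semantic representation, caching, and compression design," arXiv:2410.05033, 2024.

[12] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, no. 3, 1978.

[13] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*. Springer, 1983.

[14] C. T. Li and A. El Gamal, "Extended Gray–Wyner system with complementary causal side information," arXiv:1701.03207, 2017.

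[15] A. Khisti, A. Tchamkerten, and G. Wornell, "Secure broadcasting," arXiv:cs/0702093, 2007.

[16] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, no. 11, 2004.

[17] A. Samorodnitsky, "An improved bound on $\ell_q$ norms of noisy functions," arXiv:2010.02721, 2020.

[18] G. Reeves and H. D. Pfister, "Reed–Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity," *IEEE Trans. Inf. Theory*, vol. 70, no. 2, 2024.

[19] A. D. Wyner, "Recent results in the Shannon theory," *IEEE Trans. Inf. Theory*, vol. 20, no. 1, 1974.

[20] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.
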